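# A Short Proof of the Partition Theorem for the Steiner Connectivity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borndörfer, Neumann, and Pfetsch proved that the LP relaxation of their directed cut formulation of the Steiner connectivity problem, strengthened by flow balance constraints, implies all Steiner partition inequalities. We give a shorter proof. It moves the arc values onto the nodes of the original graph, after which the theorem is the sum of one inequality per class of the partition. The same inequality yields an explicit super class of the Steiner partition inequalities that can be separated by a single linear program of polynomial size.

## 1 Introduction

An instance of the *Steiner connectivity problem* (SCP) consists of an undirected graph $G=(V,E)$, a nonempty set $T\subseteq V$ of *terminals*, and an explicit list $\mathcal P$ of simple paths in $G$ with nonnegative costs. A set $\mathcal P'\subseteq\mathcal P$ is *connecting* if any two terminals are joined by a path in $G$ each of whose edges lies on a member of $\mathcal P'$. The task is to find a cheapest connecting set. Borndörfer, Neumann, and Pfetsch [2] studied the SCP as a model of connectivity in line planning. If all paths are single edges, it is the *Steiner tree problem* (STP).

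For the STP, the directed cut relaxation implies the Steiner partition inequalities, see Chopra and Rao [7] and Goemans [10]. The main result of [2], Theorem 4.7, is the analogue for the SCP, with flow balance constraints added to the directed formulation. It follows that a super class of these inequalities can be separated in polynomial time, although separating the inequalities themselves is NP-hard [2, 12]. A journal version appeared as [1]; our numbering and comparisons refer to the report [2].

The proof in [2] adds up one directed cut for each class of the partition that avoids the root. These cuts overlap, and most of the work goes into bounding how many of them contain a given arc, separately for two kinds of arcs. We use the same cuts but dispense with this count. The value of each arc that enters a path is recorded at one node of $G$. The digraph then has to be inspected only for a single node set, without reference to a partition, and the theorem follows because node weights are additive.

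Node weights are a known tool for the STP. They occur in the formulations of Goemans and Myung [11], and Vicari [14, Section 2.6] derives the partition inequalities for graphs by summing an inequality with node weights over the classes. This is the closest precedent for our argument. Csiszár and Narayan [8] use a similar summation to bound secret key capacities. Relations between directed cuts and partitions in hypergraphs are treated by Frank, Király, and Király [9] and by Chakrabarty, Könemann, and Pritchard [5]. What we add is the observation that suitable weights can be read off directly from the digraph of [2].

Section 2 recalls the directed formulation. Section 3.1 contains the complete proof of the theorem, and Section 3.2 applies its one lemma to separation. No result of [2] is used in the proofs.

## 2 Directed Cut Formulation

This section fixes the notation and states the model of [2]. In expressions such as $u\in p$, $p\cap S$, and $|p|$, a path stands for its node set. For a vector $x$ and an index set $I$, we write $x(I)=\sum_{i\in I}x_i$. The incidence vector of a set $S$ is $\chi^S$.

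Fix any root $r\in T$. The *Steiner connectivity digraph* $D'=(V',A')$ has the nodes $V'=T\cup\{v_p,w_p\mid p\in\mathcal P\}$ and the arcs

$$
\begin{array}{ll}
(r,v_p) & \text{for } p\in\mathcal P \text{ with } r\in p,\\
(w_q,v_p) & \text{for distinct } p,q\in\mathcal P \text{ with } p\cap q\neq\emptyset,\\
(v_p,w_p) & \text{for } p\in\mathcal P,\\
(w_p,t) & \text{for } p\in\mathcal P \text{ and } t\in (p\cap T)\setminus\{r\}.
\end{array}
$$

Let $\delta^-(W)$ be the set of arcs with head in $W$ and tail outside $W$. The LP relaxation of the *strengthened directed cut formulation* $(\mathrm{SCP}^r_{arc^+})$ consists of all $y\in[0,1]^{A'}$ that satisfy the *cut constraints* and the *flow balance constraints*

$$y(\delta^-(W))\ge 1\qquad \forall\, W\subseteq V'\setminus\{r\},\ W\cap T\neq\emptyset, \tag{1}$$

$$y(\delta^-(v_p))\le y_{v_pw_p}\qquad \forall\, p\in\mathcal P. \tag{2}$$

Let $X^r$ be its projection onto the path variables $x_p:=y_{v_pw_p}$. This is the polytope $P_{LP}(\mathrm{SCP}^r_{arc^+})|_{\mathcal P}$ of [2]. The *Steiner connectivity polytope* $P_{\mathrm{SCP}}$ is the convex hull of the incidence vectors of the connecting sets.

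The following routine fact is needed only for separation.

**Lemma 2.1.** $P_{\mathrm{SCP}}\subseteq X^r$.

*Proof.* Let $\mathcal P'$ be connecting, and delete $v_p,w_p$ from $D'$ for all $p\notin\mathcal P'$. Every terminal $t$ is reachable from $r$ in the remaining digraph: follow the members of $\mathcal P'$ that cover an $(r,t)$-path in $G$. Take an arborescence rooted at $r$ that spans the reachable nodes, and add all arcs $(v_p,w_p)$, $p\in\mathcal P'$. The incidence vector of this arc set satisfies (1) and (2) and projects to $\chi^{\mathcal P'}$. The claim follows by convexity. $\square$

## 3 Polyhedral Analysis

We first show that the Steiner partition inequalities hold on $X^r$ and then turn to separation.

### 3.1 Steiner Partition Inequalities

A *Steiner partition* is a partition $(V_1,\dots,V_k)$ of $V$, $k\ge2$, with a terminal in every class. Its *Steiner partition inequality* is

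$$\sum_{p\in\mathcal P}\alpha_p\,x_p\ge k-1,\qquad \alpha_p:=|\{i\mid p\cap V_i\neq\emptyset\}|-1\ \ge 0. \tag{3}$$

Let $x\in X^r$ be the projection of $y$. We say that an arc with head $v_p$ *boards* the path $p$, and we assign to it a *station* on $p$. The station of $(r,v_p)$ is $r$, and the station of $(w_q,v_p)$ is an arbitrary but fixed node of $p\cap q$. Let

- $b_p$ be the total $y$-value of the arcs that board $p\in\mathcal P$,
- $m_u$ be the total $y$-value of the arcs with station $u\in V$.

Every boarding arc has one path and one station, so $b(\mathcal P)=m(V)$. Constraint (2) says that $b_p\le x_p$. For $S\subseteq V$, let $\mathcal P(S)$ be the set of paths that meet $S$.

**Lemma 3.1.** *Every $S\subseteq V$ satisfies $b(\mathcal P(S))\ge m(S)$. If $S$ contains a terminal but not $r$, then $b(\mathcal P(S))\ge m(S)+1$.*

*Proof.* An arc with station in $S$ boards a path of $\mathcal P(S)$. Hence
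$$b(\mathcal P(S))-m(S)=y(B)\ge0,$$
where $B$ is the set of arcs that board a path of $\mathcal P(S)$ at a station outside $S$.

For the second claim, apply (1) to $W:=(S\cap T)\cup\{v_p,w_p\mid p\in\mathcal P(S)\}$. An arc $(v_p,w_p)$ or $(w_p,t)$ with head in $W$ has its tail in $W$, since $p$ then meets $S$. So every arc entering $W$ boards a path of $\mathcal P(S)$. Its station is outside $S$, because a station in $S$ would put its tail in $W$. Thus $\delta^-(W)\subseteq B$, and $y(B)\ge1$. $\square$

**Theorem 3.2** ([2, Theorem 4.7])**.** *For every root $r\in T$, each $x\in X^r$ satisfies all Steiner partition inequalities.*

*Proof.* Exactly $k-1$ classes avoid $r$. Adding Lemma 3.1 over $V_1,\dots,V_k$ gives
$$\sum_{p\in\mathcal P}\alpha_px_p\ \ge\ \sum_{p\in\mathcal P}\alpha_pb_p\ =\ \sum_{i=1}^k b(\mathcal P(V_i))-b(\mathcal P)\ \ge\ m(V)+(k-1)-b(\mathcal P)\ =\ k-1.\qquad\square$$

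### 3.2 Separating a Super Class of the Steiner Partition Inequalities

In [2], the super class is given implicitly by the projection $X^r$, and a violated inequality is found by column generation on a Farkas system of exponential size. Lemma 3.1 allows us to write down a super class explicitly, by letting nodes belong to classes fractionally.

This device comes from the multiway cut relaxation of Călinescu, Karloff, and Rabani [3]. Chakrabarty, Devanur, and Vazirani [4] used such simplex embeddings for the STP. The threshold argument below is the usual one for Lovász extensions, see Chekuri and Ene [6].

A *fractional partition* is a family $z=(z_t)_{t\in T}$ of functions $z_t\colon V\to\mathbb R_+$ with $\sum_{t\in T}z_t(u)=1$ for all $u\in V$. Its *fractional partition inequality* is

$$\sum_{p\in\mathcal P}\alpha_p(z)\,x_p\ \ge\ \sum_{t\in T}z_t(t)-1,\qquad \alpha_p(z):=\sum_{t\in T}\max_{u\in p}z_t(u)-1. \tag{4}$$

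Evaluating all $z_t$ at one node of $p$ shows that $\alpha_p(z)\ge0$. Every inequality (3) is of the form (4): pick a terminal $t_i\in V_i$ for each $i$, put $z_{t_i}=\chi^{V_i}$, and put $z_t=0$ for the other terminals.

**Proposition 3.3.** *All fractional partition inequalities are valid for $X^r$, and hence for $P_{\mathrm{SCP}}$.*

*Proof.* Let $x\in X^r$, with $b$ and $m$ as in Section 3.1. For $t\in T$ and $\theta\in[0,1)$, put $S=\{u\in V\mid z_t(u)>\theta\}$. Lemma 3.1 gives
$$b(\mathcal P(S))\ge m(S)+\chi^S(t)-\chi^S(r).$$
A path $p$ meets $S$ exactly if $\theta<\max_{u\in p}z_t(u)$. Integrating over $\theta$ therefore yields
$$\sum_{p\in\mathcal P}b_p\max_{u\in p}z_t(u)\ \ge\ \sum_{u\in V}m_uz_t(u)+z_t(t)-z_t(r).$$
Summing over $t\in T$ and cancelling $b(\mathcal P)=m(V)$ gives (4) for $b$. Since $x\ge b$ and $\alpha_p(z)\ge0$, it holds for $x$. Validity for $P_{\mathrm{SCP}}$ follows from Lemma 2.1. $\square$

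**Theorem 3.4.** *For a rational $x^*\in\mathbb R^{\mathcal P}_+$, the fractional partition inequalities can be separated by one linear program with $|T|(|V|+|\mathcal P|)$ variables and $|V|+|T|\sum_{p}|p|$ constraints besides nonnegativity. In particular, if $x^*$ violates a Steiner partition inequality, then a cutting plane that separates $x^*$ from $X^r$ and from $P_{\mathrm{SCP}}$ can be found in polynomial time.*

*Proof.* Consider the linear program
$$
\begin{array}{lll}
\min & \displaystyle\sum_{p\in\mathcal P}x_p^*\Big(\sum_{t\in T}h_{pt}-1\Big)-\sum_{t\in T}z_t(t)+1\\[2mm]
\text{s.t.} & \displaystyle\sum_{t\in T}z_t(u)=1 & \forall\,u\in V\\[2mm]
& h_{pt}\ge z_t(u) & \forall\,p\in\mathcal P,\ u\in p,\ t\in T\\[1mm]
& z\ge0.
\end{array}
$$
Because $x^*\ge0$, the choice $h_{pt}=\max_{u\in p}z_t(u)$ is optimal for fixed $z$. The objective then equals the slack of (4) at $x^*$. So the minimum is negative if and only if some inequality (4) is violated, and in that case an optimal $z$ provides one. Linear programs can be solved in polynomial time [13]. The last claim follows from Proposition 3.3, because (3) is a special case of (4). $\square$

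Theorem 3.4 contains Corollary 4.9 of [2], and its algorithm does not construct $D'$. We do not claim that the inequalities (4) describe $X^r$. They do not depend on the root, whereas $X^r$ can [2, Remark 3.9]. For completeness, we also derive the separability of $X^r$ itself, using the standard flow reformulation of Wong [15].

**Proposition 3.5** ([2, Proposition 4.8])**.** *Rational points can be separated from $X^r$ in polynomial time.*

*Proof.* By the max-flow min-cut theorem, $y\ge0$ satisfies (1) if and only if, for each $t\in T\setminus\{r\}$, there is an $(r,t)$-flow of value one within the capacities $y$. Hence $X^r=\{x\mid\exists\,\xi:\ Mx+N\xi\ge d\}$ for an explicit system of polynomial size. By the Farkas lemma, $x^*\notin X^r$ if and only if some $\lambda\ge0$ satisfies $\lambda^{\mathsf T}N=0$ and $\lambda^{\mathsf T}(d-Mx^*)=1$. Linear programming decides whether such a $\lambda$ exists and finds one if it does. The inequality $\lambda^{\mathsf T}Mx\ge\lambda^{\mathsf T}d$ is then valid for $X^r$ and violated by $x^*$. $\square$

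## References

[1] Ralf Borndörfer, Marika Karbstein, and Marc E. Pfetsch. The Steiner connectivity problem. *Mathematical Programming*, 142:133–167, 2013.

[2] Ralf Borndörfer, Marika Neumann, and Marc E. Pfetsch. The Steiner connectivity problem. ZIB-Report 09-07, Zuse Institute Berlin, version of April 2010.

[3] Gruia Călinescu, Howard Karloff, and Yuval Rabani. An improved approximation algorithm for multiway cut. *Journal of Computer and System Sciences*, 60:564–574, 2000.

[4] Deeparnab Chakrabarty, Nikhil R. Devanur, and Vijay V. Vazirani. New geometry-inspired relaxations and algorithms for the metric Steiner tree problem. *Mathematical Programming*, 130:1–32, 2011.

[5] Deeparnab Chakrabarty, Jochen Könemann, and David Pritchard. Hypergraphic LP relaxations for Steiner trees. In *Proc. 14th IPCO*, pages 383–396, 2010. arXiv:0910.0281.

[6] Chandra Chekuri and Alina Ene. Approximation algorithms for submodular multiway partition. arXiv:1105.2048, 2011.

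[7] Sunil Chopra and M. R. Rao. The Steiner tree problem I: Formulations, compositions and extension of facets. *Mathematical Programming*, 64:209–229, 1994.

[8] Imre Csiszár and Prakash Narayan. Secrecy capacities for multiple terminals. *IEEE Transactions on Information Theory*, 50:3047–3061, 2004.

[9] András Frank, Tamás Király, and Zoltán Király. On the orientation of graphs and hypergraphs. *Discrete Applied Mathematics*, 131:385–400, 2003.

[10] Michel X. Goemans. The Steiner tree polytope and related polyhedra. *Mathematical Programming*, 63:157–182, 1994.

[11] Michel X. Goemans and Young-Soo Myung. A catalog of Steiner tree formulations. *Networks*, 23:19–28, 1993.

[12] Martin Grötschel, Clyde L. Monma, and Mechthild Stoer. Computational results with a cutting plane algorithm for designing communication networks with low-connectivity constraints. *Operations Research*, 40:309–330, 1992.

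[13] Alexander Schrijver. *Theory of Linear and Integer Programming*. Wiley, Chichester, 1986.

[14] Robert Vicari. Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation. arXiv:2002.07912, 2020.

[15] Richard T. Wong. A dual ascent approach for Steiner tree problems on a directed graph. *Mathematical Programming*, 28:271–287, 1984.
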